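\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{tw}{Theorem}
\newtheorem{wn}{Corollary}
\theoremstyle{remark}
\newtheorem{uw}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\fl}[1]{#1^{[\eps]}}

\begin{document}

\title{A short proof of the Keller--Wr\'obel bound\\
       for composite quadratures of the open type}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a fixed quadrature rule of the open type, applied to the function
$1/x$ on each subinterval of an arbitrary partition of $[0,1]$. In their study
of round-off errors in Cauchy principal value integrals, Keller and Wr\'obel
showed that the resulting sum is at most a constant times $\log(1/x_{00})$,
where $x_{00}$ is the smallest node and the constant depends only on the rule.
We obtain this theorem, with the same constant and for arbitrary real weights,
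from one inequality for the nodes and the additivity of the integral. The proof
needs no lemmas, no limits and no compactness argument, and it gives an explicit
upper bound for the constant. We also observe that the constant of Keller and
Wr\'obel is the best possible for every such rule.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction} \label{SecIntro}

This note concerns the effect of round-off errors on the computed value of the
integral
\begin{equation}
  I_\tau(f) \,=\, \mathrm{p.v.}\!\int_{-1}^{1}\frac{f(x)}{x-\tau}\,dx
  \qquad (-1<\tau<1),
\label{CPInt}
\end{equation}
where $f'$ is bounded. The singularity is usually removed by passing to divided
differences of $f$. A small error in a value of $f$ is then divided by the
distance from the singular point. In order to control the total error, one has
to know how large a quadrature sum for the function $1/x$ can be.

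The classical methods for computing (\ref{CPInt}) are surveyed in
\cite{Monegato}, and truncation errors of compound rules are studied in
\cite{Diethelm,Kohler}. Keller and Wr\'obel \cite{KW} proposed to use an
ordinary adaptive quadrature, whose partition is not known beforehand. Their
theorem \cite[Theorem~1]{KW} says that, for a fixed rule $Q$ of the open type
and every partition of $[0,1]$, the sum for $1/x$ does not exceed
\begin{equation*}
  \max\{C_Q,D_Q\}\log(x_{00}^{-1}).
\end{equation*}
Here $x_{00}$ is the smallest node, and $C_Q$, $D_Q$ are the constants recalled
in (\ref{CDDef}) below. The first of them is a supremum over all subintervals,
and the essential point is that it is finite.

The proof in \cite{KW}, the only earlier one known to us, is elementary and has
three stages. A scaling lemma reduces the supremum to that of a function on
$(0,1)$. A second lemma finds the limits of this function at both endpoints, one
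of them of the form $0/0$, and concludes that the function is bounded; this
step relies on continuity and compactness and produces no bound. Finally, the
contributions of the subintervals are added, and the logarithms are rearranged
so that $C_Q$ can be compared with $D_Q$.

Our purpose is to give a more direct argument. The first two stages are replaced
by the observation that a node at the relative position $x_j$ in
$[a,b]\subset(0,\infty)$ is at least $x_jb$. The rearrangement disappears once
the sum over the first subinterval is written as an integral starting at the
smallest node. The two constants, and the separate treatment of the first
subinterval, are taken from \cite{KW}. Controlling quadrature sums near a
singularity by monotonicity is a classical device (see, e.g., \cite{DR,Miller}),
and the estimate $(b-a)/b\leq\log(b/a)$ used below is one half of Napier's
inequality \cite{Nelsen}.

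Section \ref{SecAlg} recalls the form in which (\ref{CPInt}) is computed, and
Section \ref{SecQuad} fixes the notation for quadratures. In Section
\ref{SecErr} we prove the theorem, using nothing but that notation. We then
check that its constant is optimal, and apply it to the accumulated error.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Transforming the integral} \label{SecAlg}

Let $\delta=1-|\tau|$. Put $[\alpha,\beta]=[\tau+\delta,1]$ if $\tau\leq0$, and
$[\alpha,\beta]=[-1,\tau-\delta]$ if $\tau>0$. With
\begin{equation*}
  g(x)=\frac{f(x)-f(\tau)}{x-\tau},\qquad
  h(x)=g(\tau+x)+g(\tau-x)=\frac{f(\tau+x)-f(\tau-x)}{x},
\end{equation*}
subtracting $f(\tau)$ from $f$ and folding the interval
$[\tau-\delta,\tau+\delta]$ about its centre gives
\begin{equation}
  I_\tau(f) \,=\, f(\tau)\log\frac{1-\tau}{1+\tau}
    +\int_\alpha^\beta g(x)\,dx+\int_0^\delta h(x)\,dx .
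\label{MainFormula}
\end{equation}
The folding goes back to Longman \cite{Longman}; the combined formula is
\cite[(2.5)]{KW}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A few words on composite quadratures} \label{SecQuad}

A rule of the \emph{open type} is given by
\begin{equation}
  Q(\psi,a,b) \,=\, (b-a)\sum_{j=0}^{m}B_j\,\psi\big((1-x_j)a+x_jb\big)
  \qquad (0<x_0<\dots<x_m<1).
\label{QDef}
\end{equation}
The weights $B_j$ may be any real numbers; the normalisation $\sum_jB_j=1$ of
\cite{KW} will not be needed. A partition $a=s_0<s_1<\dots<s_n=b$ ($n\geq1$),
for instance one selected by an adaptive algorithm, determines the composite sum
\begin{equation}
  \tilde A(\psi,a,b) \,=\, \sum_{k=0}^{n-1}Q(\psi,s_k,s_{k+1}).
\label{ADef}
\end{equation}
For $a=0$, its smallest node is $x_{00}=x_0s_1$. The constants of \cite{KW} are
\begin{equation}
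  C_Q \,=\, \sup_{0<a<b}\frac{Q(x^{-1},a,b)}{\int_a^b x^{-1}dx},
  \qquad
  D_Q \,=\, \frac{Q(x^{-1},0,1)}{\log(x_0^{-1})} .
\label{CDDef}
\end{equation}
(There the supremum is written with $b<1$. This is the same number, because the
quotient depends only on $a/b$.)

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Bounding round-off errors} \label{SecErr}

\subsection{The main estimate -- the sum for $1/x$}

For $L=1$, the following statement contains Theorem 1 of \cite{KW} together
with the finiteness of its constant.

\begin{tw} \label{Main}
Let $Q$ be a rule of the form (\ref{QDef}), and let
$K_Q=\sum_{j=0}^m|B_j|/x_j$. Then $C_Q\leq K_Q<\infty$, and for every partition
$0=s_0<s_1<\dots<s_n=L$,
\begin{equation}
  \tilde A(x^{-1},0,L) \,\leq\, \max\{C_Q,D_Q\}\,\log\frac{L}{x_{00}} .
\label{MainEst}
\end{equation}
\end{tw}

\begin{proof}
If $0<a<b$, then $(1-x_j)a+x_jb\geq x_jb$, and therefore
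\begin{equation*}
  Q(x^{-1},a,b) \,\leq\, K_Q\,\frac{b-a}{b} \,\leq\, K_Q\int_a^b\frac{dx}{x}.
\end{equation*}
Thus $C_Q\leq K_Q$. Since
$Q(x^{-1},0,s_1)=\sum_jB_j/x_j=D_Q\log(s_1/x_{00})$, we get
\begin{equation*}
  \tilde A(x^{-1},0,L)
  \,\leq\, D_Q\int_{x_{00}}^{s_1}\frac{dx}{x}
        + C_Q\sum_{k=1}^{n-1}\int_{s_k}^{s_{k+1}}\frac{dx}{x}
  \,\leq\, \max\{C_Q,D_Q\}\int_{x_{00}}^{L}\frac{dx}{x}. \qedhere
\end{equation*}
\end{proof}

\begin{uw}
For no rule (\ref{QDef}) can the constant in (\ref{MainEst}) be lowered. Indeed,
fix $0<r<1$ and take $s_k=Lr^{n-k}$ for $1\leq k\leq n$. Then
\begin{equation*}
  \frac{\tilde A(x^{-1},0,L)}{\log(L/x_{00})} \,=\,
  \frac{D_Q\log(x_0^{-1})+(n-1)\,Q(x^{-1},r,1)}
       {\log(x_0^{-1})+(n-1)\log(r^{-1})} .
\end{equation*}
This quotient equals $D_Q$ for $n=1$. As $n\to\infty$, it tends to
$Q(x^{-1},r,1)/\log(r^{-1})$, whose supremum over $r$ is $C_Q$.
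\end{uw}

\begin{uw}
If all the weights are nonnegative, then $K_Q=D_Q\log(x_0^{-1})$. Hence
\begin{equation*}
  D_Q \,\leq\, \max\{C_Q,D_Q\} \,\leq\, D_Q\max\{1,\log(x_0^{-1})\},
\end{equation*}
and both bounds can be read off from the nodes and weights. For particular rules
more is known; for example, $C_Q=1$ for the Gauss--Legendre rules
\cite[\S4.2]{KW}.
\end{uw}

\subsection{The accumulated error}

Suppose that the two integrals in (\ref{MainFormula}) are replaced by sums of
the form (\ref{ADef}), with arbitrary partitions. Let $\fl{g}$ and $\fl{h}$ be
the computed values of $g$ and $h$. We \emph{assume} that, for some
$\eta\geq0$,
\begin{equation}
  |\fl{g}(x)-g(x)|\leq\frac{\eta}{|x-\tau|},\qquad
  |\fl{h}(x)-h(x)|\leq\frac{\eta}{x}
\label{Model}
\end{equation}
at the nodes of the respective sums. This is the error model of
\cite[\S4]{KW}. It is derived there to first order in the machine precision
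$\eps$, for a stable evaluation of $f$ and for $|x-\tau|\geq16\eps$ in the first
inequality, with $\eta=8\eps D_f$, where $D_f$ depends on $f$ and on its
evaluation. The inexact function values change the result by
\begin{equation*}
  \mathcal E_o \,=\, \tilde A(\fl{g}-g,\alpha,\beta)+\tilde A(\fl{h}-h,0,\delta),
\end{equation*}
the first term being absent if $\tau=0$. Rounding in the summation itself is not
included in $\mathcal E_o$.

Let $Q^{+}$ be the rule with the weights $|B_j|$ at the nodes $x_j$, and $Q^{-}$
the rule with the weights $|B_j|$ at the nodes $1-x_j$. By Theorem \ref{Main},
the number $M=\max\{C_{Q^+},C_{Q^-},D_{Q^+}\}$ is finite.

\begin{wn}
Let $Q$ be a rule of the form (\ref{QDef}), assume (\ref{Model}), and let
$x_{00}$ be the smallest node of the sum over $[0,\delta]$. Then
\begin{equation}
  |\mathcal E_o| \,\leq\, \eta M\log\frac{1+|\tau|}{x_{00}} .
\label{ErrEst}
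\end{equation}
If, moreover, $Q$ has nonnegative weights and is symmetric about $1/2$, then
\begin{equation}
  |\mathcal E_o| \,\leq\, 2\eta\max\{C_Q,D_Q\}\log(x_{00}^{-1}).
\label{ErrEstSym}
\end{equation}
\end{wn}

\begin{proof}
By (\ref{Model}) and Theorem \ref{Main} for $Q^+$, the sum over $[0,\delta]$ is
at most $\eta M\log(\delta/x_{00})$ in absolute value. The map
$x\mapsto|x-\tau|$ takes $[\alpha,\beta]$ onto $[\delta,1+|\tau|]$. It preserves
the rule $Q^+$ if $\tau<0$, and turns it into $Q^-$ if $\tau>0$. By
(\ref{Model}) and (\ref{CDDef}), a subinterval with the image $[a,b]$
contributes at most $\eta M\log(b/a)$ in absolute value. These bounds add up to
$\eta M\log((1+|\tau|)/\delta)$, which proves (\ref{ErrEst}).

Under the additional assumptions, $Q^+=Q^-=Q$ and $x_{00}\leq x_0\leq1/2$. Thus
$M=\max\{C_Q,D_Q\}\geq0$ and $1+|\tau|\leq x_{00}^{-1}$, and (\ref{ErrEstSym})
follows.
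\end{proof}

For $\eta=8\eps D_f$, the right hand side of (\ref{ErrEstSym}) is the worst case
estimate of \cite[Corollary~1]{KW}. The absolute values of the weights enter
(\ref{ErrEst}) because (\ref{Model}) allows each error to have the sign of the
corresponding weight.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions} \label{SecFinal}

The bound of Keller and Wr\'obel holds because each node of an open type rule is
at least a fixed fraction of the right endpoint of its subinterval, however
uneven the partition may be. This one fact covers both very short subintervals
and those reaching almost to the singularity, so the two cases need not be
examined separately. Our results concern the worst case only. The average case
estimate and the empirical choice of tolerances in \cite{KW} are not addressed
here.

\end{document}
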